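\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}

\title{\large\bfseries Stable ptychographic imaging with a constant fraction of lost coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct methods for ptychography compute the Fourier coefficients of the diagonals of a banded matrix, and they lose the coefficients that belong to small singular values. The subspace completion theorem of Forstner, Krahmer, Melnyk and Sissouno treats one lost coefficient per diagonal and gives no error bound. We present an algorithm that tolerates the loss of any fixed fraction below one half on every diagonal, in arbitrary positions. For objects with random phases and evenly spread energy, and windows of at least polylogarithmic length, it runs in nearly linear time and completes the matrix with a noise amplification independent of the dimension. The fraction one half is optimal. For exact data we also remove all assumptions on the zero singular values: for every window and every object without zero entries, all solutions can be computed in nearly linear time, and the solution is unique outside an explicit null set.
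\end{abstract}

\section{Introduction}

Phase retrieval asks for a vector $x\in\CC^d$, given a matrix $A$ and the intensities $y=|Ax|^2+\nu$ with unknown noise $\nu$. Multiplying $x$ by a unimodular constant does not change $y$, so the error of an estimate $\tilde x$ is taken to be
\[
\dist(\tilde x,x)=\min_{\theta\in\mathbb R}\norm{\tilde x-e^{i\theta}x}.
\]

\subsection{Ptychography and lost coefficients}

In ptychography a window of length $\delta$ is moved across the object, and a diffraction pattern is recorded at each position. The data depend linearly on the $2\delta-1$ central diagonals of $xx^*$. Each Fourier coefficient of each diagonal is seen through a single singular value of this linear map. When that value is zero, or too small for the noise level, the coefficient is lost.

Forstner, Krahmer, Melnyk and Sissouno \cite{FKMS} proposed to restore lost coefficients from the rank-one structure of $xx^*$. Their main theorem reduces this task to a linear system, provided that one diagonal is complete and each of the others misses at most one coefficient. The survey \cite[Section 8.1]{Phasebook} records two remaining problems. It was not known when completion is unique, and Question 8.2 there asks for an efficient method that handles arbitrarily many lost coefficients.

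We address both. Theorem~\ref{thm:exact} treats all losses caused by zero singular values, for every window and every nonvanishing object. Theorem~\ref{thm:main}, our main result, raises the admissible loss per diagonal from one coefficient to almost $d/2$ for objects with random phases. It needs no complete diagonal and gives an error bound for arbitrary noise.

\subsection{Overview of related work}

The linear inversion step goes back to Wigner distribution deconvolution \cite{RB}. Its analysis within the \textit{BlockPR} algorithm \cite{IVW,IPSV,PS} gives error bounds that contain the reciprocal of the smallest singular value. This value is zero for symmetric windows in even dimension \cite{FKMS}.

Nonvanishing objects can be reconstructed when the main diagonal and one suitable other diagonal are complete \cite{ESMBC,BEB}. The use of the outermost diagonal for this purpose is due to \cite{ESMBC}. Without such conditions, uniqueness for almost all objects is proved in \cite{JEH}. Theorem~\ref{thm:exact} adds an explicit exceptional set, a sharp count of solutions and a fast algorithm. Bartusel \cite{Bartusel} proves uniqueness for all objects when the lost coefficients form a particular square, covering about one ninth of the time-frequency plane, or one quarter in prime dimension. There the window is long and at least half of all diagonals of $xx^*$ are complete.

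The closest work after \cite{FKMS} is that of Melnyk and R\"omer \cite{MR}. They let every diagonal lose its zero frequency, and they classify the ambiguous objects among those with unimodular entries. As they do, we combine the modulus of a lost coefficient with linear equations in the proof of Theorem~\ref{thm:exact}.

Our main algorithm follows the pattern of a spectral initialization and gradient-type steps \cite{CLS,BEB}. Eigenvectors of small blocks were used for magnitude estimation in \cite{IPSV}. Random phases are a standard signal model in sparse recovery \cite{CR}. The analysis uses the iterated noncommutative Khintchine inequality \cite{HP,BLNH} and an almost orthogonality argument in the manner of Cotlar and Stein.

\section{Preliminaries}

\subsection{Notation}

Vectors in $\CC^d$ are indexed by $\ZZ_d$, and an interval is a set of consecutive indices. We put $\omega=e^{2\pi i/d}$ and $\widehat f_k=d^{-1/2}\sum_n f_n\omega^{-kn}$. The symbol $\norm{\cdot}$ denotes the Euclidean norm or the operator norm. For a family of matrices $G=(G_j)$ we write $\norm G_F^2=\sum_j\norm{G_j}_F^2$. The restriction of a vector $x$ to $I$ is $x_I$, and the principal submatrix of a matrix $G$ on $I$ is $G[I]$.

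If $\langle v,x\rangle$ is real, then
\begin{equation}\label{eq:tangent}
\norm{vx^*+xv^*}_F^2=2\norm v^2\norm x^2+2\langle v,x\rangle^2\ge 2\norm v^2\norm x^2 .
\end{equation}
Every matrix $ux^*+xu^*$ has this form, with $v=u-i\lambda x$ for a suitable real $\lambda$.

\subsection{Model}

We use the model of \cite{FKMS}. Let $\delta\ge2$ and $d\ge2\delta-1$. A window consists of nonzero numbers $w_0,\dots,w_{\delta-1}$, and the measurements are
\[
y_{s,j}=\frac1{\sqrt{2\delta-1}}\Big|\sum_{n=0}^{\delta-1}w_nx_{n+s}e^{-\frac{2\pi ijn}{2\delta-1}}\Big|^2+\nu_{s,j},\qquad s\in\ZZ_d,\ j\in\ZZ_{2\delta-1}.
\]
Let $T_\delta$ set to zero all matrix entries at cyclic distance at least $\delta$ from the main diagonal, and let $X_0=T_\delta(xx^*)$. For $0\le r<\delta$ put
\[
L^r_n=\overline{x_n}\,x_{n+r},\qquad z_r(k)=\sum_{n=0}^{\delta-1-r}\overline{w_n}\,w_{n+r}\,\omega^{kn}.
\]
Expand the square and apply unitary Fourier transforms in $j$ and in $s$. The noiseless measurements become the products $z_r(k)\widehat{L^r}_k$, together with terms for $r<0$ that follow from these by conjugation. The numbers $|z_r(k)|$ are the singular values mentioned above.

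\subsection{Idea of subspace completion}

Fix $\varepsilon\ge0$ and sets of retained frequencies $\Omega_r\subseteq\{k:|z_r(k)|>\varepsilon\}$. Let $P_r$ be the orthogonal projection onto the vectors with spectrum in $\Omega_r$. Division by $z_r(k)$ on $\Omega_r$ gives data $Y^r$ in the range of $P_r$. Without noise, $Y^r=P_rL^r$. In general, for $\varepsilon>0$,
\begin{equation}\label{eq:noise}
\Delta:=\Big(\sum_{r=1}^{\delta-1}\norm{Y^r-P_rL^r}^2\Big)^{1/2}\le\frac{\norm\nu}{\varepsilon}.
\end{equation}
Subspace completion is the problem of finding $X_0$ from $Y$. It makes sense for arbitrary sets $\Omega_r$. The method of \cite{FKMS} rests on the identity
\begin{equation}\label{eq:rankone}
\overline{L^r_n}\,L^r_{n+s}=\overline{L^s_n}\,L^s_{n+r},
\end{equation}
both sides of which equal $x_n\overline{x_{n+r}}\,\overline{x_{n+s}}\,x_{n+r+s}$. It assumes \textbf{(A1)} that $\Omega_r=\ZZ_d$ for some $r$, and \textbf{(A2)} that $|\Omega_r|\ge d-1$ for all $r$.

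\section{Results}

\subsection{Exact completion for every window}

The function $z_{\delta-1}$ is a nonzero constant, and $z_{\delta-2}$ is a polynomial of degree one in $\omega^k$. Hence, if all nonzero singular values are retained, every window satisfies
\begin{equation}\label{eq:outer}
\Omega_{\delta-1}=\ZZ_d,\qquad \Omega_{\delta-2}\supseteq\ZZ_d\setminus\{k_0\}\ \text{ for some }k_0 .
\end{equation}
For truncation at a level $\varepsilon>0$, condition \eqref{eq:outer} follows from \textbf{(A2)}. Nothing needs to be assumed about the other diagonals.

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:outer}, and let $x$ have no zero entry. Up to global phase, at most $\max\{2,\gcd(\delta-1,d)\}$ vectors in $\CC^d$ have the same noiseless data as $x$. They can all be computed with $O(d\delta\log d)$ operations. The vector $x$ is the only one unless $n\mapsto\omega^{-k_0n}L^{\delta-2}_n$ is invariant under the shift by $2\delta-2$.
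\end{theorem}

Since $0<2\delta-2<d$, the exceptional objects satisfy a nontrivial polynomial equation in $x$ and $\overline x$, and so they form a null set. The proof uses chains of quotients and gives no useful bound under noise. For noisy data we need a different method.

\subsection{Block completion algorithm}

Let $b=\lfloor\delta/4\rfloor$. Divide $\ZZ_d$ into consecutive intervals $B_j$, $j\in\ZZ_N$, with $b\le|B_j|<2b$, and put $J_j=B_j\cup B_{j+1}$. For a family $G=(G_j)$ of Hermitian matrices on the blocks $J_j$, define
\[
\Lambda^r(G)_n=G_j(n+r,n),\qquad n\in B_j,\quad 0\le r<b,
\]
and
\[
\cM G=\Big(\big(P_r\Lambda^r(G)\big)_{1\le r<b},\ \big(G_j[B_{j+1}]-G_{j+1}[B_{j+1}]\big)_{j}\Big).
\]
The first part predicts the data and the second measures disagreement on the overlaps. The map $\cM$ is real-linear and $\norm\cM^2\le5$. Its adjoint is taken with respect to the real inner products.

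\medskip
\begin{algorithm}[H]
\caption{Phase Retrieval with Block Completion}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Data $Y^1,\dots,Y^{\delta-1}$, radius $\varrho$, number of iterations $T$}
\Output{An estimate $\tilde x\in\CC^d$}
1. On each $J_j$ form the Hermitian matrix $\tilde X_j$ with zero main diagonal and $\tilde X_j(n+r,n)=\frac d{|\Omega_r|}Y^r_n$ for $r\ge1$.\\
2. Let $g_j=g_j^0$ be a unit eigenvector for the largest eigenvalue of $\tilde X_j$, multiplied by the square root of that eigenvalue.\\
3. Repeat $T$ times: compute $\Gamma=\cM^*\big(\cM(g_jg_j^*)_j-((Y^r)_{1\le r<b},0)\big)$, and replace each $g_j$ by the projection of $g_j-\Gamma_jg_j^0/(10\norm{g_j^0}^2)$ onto the ball with center $g_j^0$ and radius $\varrho\norm{g_j^0}$. If $g_j^0=0$, keep $g_j=0$.\\
4. Let $\alpha_j$ minimize $\norm{(g_j)_{B_{j+1}}-e^{i\alpha}(g_{j+1})_{B_{j+1}}}$, and let $\Theta\in(-\pi,\pi]$ be congruent to $\sum_j\alpha_j$ modulo $2\pi$.\\
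5. Put $\psi_0=0$ and $\psi_{j+1}=\psi_j+\alpha_j-\Theta/N$. Set $\tilde x=e^{i\psi_j}g_j$ on $B_j$.
\end{algorithm}
\medskip

The positions of the lost frequencies enter the analysis only through
\[
\beta=\max_{1\le r<\delta}\ \max_{t\in\ZZ_d\setminus\{0\}}\ \frac1{|\Omega_r|}\Big|\sum_{k\in\Omega_r}\omega^{kt}\Big| .
\]
We call amplitudes $a_n\ge0$ \emph{$(\kappa,\mu)$-flat} if there is an $\mathcal E>0$ such that $a_n^2\le\mu\mathcal E$ for all $n$ and
\[
\mathcal E|I|\le\sum_{n\in I}a_n^2\le\kappa\mathcal E|I|\qquad\text{for all intervals $I$ with } |I|\ge\delta/40 .
\]
Individual amplitudes may vanish.

\begin{theorem}\label{thm:main}
For $p,\gamma\in(0,1)$ and $\kappa\ge1$ there are constants $C,c,\varrho>0$ with the following property. Assume that
\begin{itemize}
\item[\textbf{(B1)}] $|\Omega_r|\ge pd$ for $1\le r<\delta$, and $\kappa\beta\le1-\gamma$;
\item[\textbf{(B2)}] $x_n=a_n\xi_n$, where $a$ is $(\kappa,\mu)$-flat and the $\xi_n$ are independent and uniform on the unit circle;
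\item[\textbf{(B3)}] $\delta\ge C\mu^8\log^5d$.
\end{itemize}
Then with probability at least $1-d^{-2}$, simultaneously for all data $Y$ and all $T\ge0$, the output of Algorithm~\ref{alg} satisfies
\begin{align}
\norm{T_\delta(\tilde x\tilde x^*)-X_0}_F&\le C\big(\Delta+e^{-cT}\norm{X_0}_F\big),\label{eq:main1}\\
\frac{\dist(\tilde x,x)}{\norm x}&\le C\,\frac d\delta\Big(\frac\Delta{\norm{X_0}_F}+e^{-cT}\Big).\label{eq:main2}
\end{align}
For given data, Step 2 may be carried out by power iteration from random starting vectors, with additional failure probability at most $d^{-2}$. The total cost is then $O((T+1)d\delta\log d)$.
\end{theorem}

Objects with unimodular entries have $\kappa=\mu=1$. The numerical experiments of \cite{FKMS} use standard complex Gaussian objects. By Bernstein's inequality and a union bound, their amplitudes are $(\kappa,O(\log d))$-flat with probability at least $1-d^{-2}$, for any fixed $\kappa>1$, once $\delta\ge C_\kappa\log d$.

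Since $\sum_{k\in\ZZ_d}\omega^{kt}=0$ for $t\ne0$, we always have
\begin{equation}\label{eq:beta}
\beta\le(1-p)/p .
\end{equation}
For both classes of objects, \textbf{(B1)} therefore holds for \emph{every} pattern of losses as soon as $p>1/2$. Particular patterns allow more. If each $\Omega_r$ is an interval of $\lceil pd\rceil$ frequencies, then $\beta\le\max\{\frac12,\frac{\sin\pi p}{\pi p}\}+o(1)$ as $d\to\infty$. Indeed, the normalized Dirichlet kernel decreases along its main lobe and has modulus at most $\frac12$ outside it. In this case any fixed $p>0$ suffices.

For slowly varying windows, the truncation level can be chosen independently of both $d$ and $\delta$.

\begin{corollary}\label{cor:window}
Let $0<w_*\le|w_n|\le1$ and $\sum_{n=1}^{\delta-1}|w_n-w_{n-1}|^2\le w_*^4/960$. Retain all singular values above $\varepsilon=w_*^2/9$. Then \textbf{(B1)} holds with $p=3/5$, $\kappa=5/4$ and $\gamma=1/6$. Under \textbf{(B2)} and \textbf{(B3)}, with probability at least $1-d^{-2}$ and for all noise vectors $\nu$,
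\[
\norm{T_\delta(\tilde x\tilde x^*)-X_0}_F\le C\big(w_*^{-2}\norm\nu+e^{-cT}\norm{X_0}_F\big),
\]
where $C$ and $c$ are absolute constants.
\end{corollary}

This covers the rectangular window. For fixed $\sigma$ and large $\delta$ it also covers the Gaussian window $w_n=\exp(-(n-\frac{\delta-1}2)^2/(2\sigma^2\delta^2))$ of \cite{FKMS}, with $w_*=e^{-1/(8\sigma^2)}$. For even $d$, the linear measurement operator is singular in both cases.

\subsection{Limits of completion}

The exceptions in Theorem~\ref{thm:exact} do occur. Moreover, the threshold $1/2$ for arbitrary patterns is optimal, and \textbf{(B3)} cannot be weakened below the order $\log d$.

\begin{proposition}\label{prop:limits}
In (ii) and (iii), let the $x_n$ be independent and uniform on the unit circle.
\begin{itemize}
\item[(i)] For even $d$ and any real symmetric window, there are two nonvanishing objects that are distinct up to global phase and have the same measurements. For all $d$ and $\delta$, some window admits $\gcd(\delta-1,d)$ such objects.
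\item[(ii)] If $d$ is even and each $\Omega_r$ consists of the even frequencies, no method recovers $x$ from noiseless data with probability above $1/2$.
\item[(iii)] Fix $p\in(0,1)$ and $A>0$, and let $\Omega_r=\{k:|k|\le\lceil pd/2\rceil\}$. There is a $c>0$ such that, for $\delta\le c\log d$ and any estimator $\tilde X$ based on $Y^1,\dots,Y^{\delta-1}$, the event that $\norm{\tilde X(Y)-X_0}_F\le A\Delta$ for all $Y$ has probability at most $1/2+o(1)$ as $d\to\infty$.
\end{itemize}
\end{proposition}

Part (i) includes $\delta=2$, where \textbf{(A1)} and \textbf{(A2)} always hold for $\varepsilon=0$. These assumptions alone therefore do not imply uniqueness.

\section{Proofs}

\subsection{The outer diagonals and proof of Theorem~\ref{thm:exact}}

Put $s=\delta-1$ and $\zeta=\omega^{k_0}$. The diagonal $L^s$ is known and has no zero entry, so every solution is nonvanishing. Write $\zeta^{-n}L^{s-1}_n=f_n+c$, where $f$ is known and has mean zero, and $c\in\CC$ is unknown. The quotients
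\begin{equation}\label{eq:quot}
\frac{x_{n+s}}{x_{n+s-1}}=\frac{L^s_n}{\zeta^n(f_n+c)}
\end{equation}
determine $x$ up to a factor, whose modulus is fixed by $|L^s_0|$. Each value of $c$ thus gives at most one solution up to global phase. The candidate is computed in $O(d)$ operations and tested against the data in $O(d\delta\log d)$ operations.

Identity \eqref{eq:rankone} with $r=s-1$ reads
\[
|c|^2+c\overline{f_n}+\overline cf_{n+s}=\zeta^{-s}\,\overline{L^s_n}L^s_{n+s-1}-\overline{f_n}f_{n+s},
\]
and the right side is known. Averaging over $n$ gives $|c|^2$. Hence we also know the value at $c$ of the real-linear map $\Psi(c)=(c\overline{f_n}+\overline cf_{n+s})_n$.

Suppose that $f\ne0$. Then $\Psi\neq0$, because $\Psi(1)-i\Psi(i)=2\overline f$. If $\Psi$ is injective, $c$ is determined. Otherwise $c$ lies on a known line and a known circle, which leaves at most two values. In that case $\Psi(c_1)=0$ for some $c_1\ne0$. This says that $f_{n+s}=-(c_1/\overline{c_1})\overline{f_n}$, and applying it twice gives $f_{n+2s}=f_n$.

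Suppose that $f=0$, so that the shift invariance holds trivially. A product of $s$ quotients \eqref{eq:quot} expresses $x_s/x_0$ as a known nonzero multiple of $c^{-s}$. Since $x_s/x_0$ has the phase of $L^s_0$ and $|c|$ is known, $c^s$ is known. This leaves $s$ values of $c$. Discard those for which the product of all $d$ quotients is not $1$. The remaining candidates differ by modulations $x_n\mapsto\lambda^nx_n$ with $\lambda^s=\lambda^d=1$, so there are at most $\gcd(s,d)$ of them. A modulation multiplies $L^r$ by $\lambda^r$. After the data of one candidate have been computed and compared with the given data, each other candidate can therefore be tested in $O(\delta)$ operations. \qed

\subsection{Estimates for random phases}

We now assume \textbf{(B1)} and \textbf{(B2)}. Algorithm~\ref{alg} is homogeneous, so we may take $\mathcal E=1$. For $1\le r<\delta$ let
\[
q_r(0)=0,\qquad q_r(t)=\frac1{|\Omega_r|}\sum_{k\in\Omega_r}\omega^{-kt}\quad(t\ne0),
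\]
and put $q_{-r}=\overline{q_r}$ and $q_0=0$. For $r\ge1$,
\begin{equation}\label{eq:kernel}
\frac d{|\Omega_r|}(P_rf)_n=f_n+\sum_tq_r(t)f_{n+t}.
\end{equation}
For every $r$ we have $|q_r(t)|\le\beta$ and $\sum_t|q_r(t)|^2\le1/p$, and convolution with $q_r$ is self-adjoint of norm at most $1/p$.

For an interval $J$ with $b\le|J|<\delta$, define the Hermitian matrix
\[
R_J(n,m)=\sum_tq_{n-m}(t)\,x_{n+t}\overline{x_{m+t}},\qquad n,m\in J.
\]
On families $F=(F_s)_{s\in\ZZ_d}$ of $b\times b$ matrices, define
\[
(\cQ F)_s(n,m)=\sum_tq_{n-m}(t)F_{s+t}(n,m),\qquad0\le n,m<b .
\]
By \eqref{eq:kernel}, $I+\cQ$ is positive semidefinite with norm at most $1/p$. Let $x_{[s]}=(x_{s+n})_{0\le n<b}$.

\begin{proposition}\label{prop:random}
Let $0<\eta<1$ and $\delta\ge C(p,\kappa,\eta)\mu^8\log^5d$. With probability at least $1-d^{-2}$, every interval $J$ as above satisfies
\begin{equation}\label{eq:R}
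\norm{R_J}\le\kappa\beta|J|+\eta\delta,\qquad\norm{R_Jx_J}\le\eta\delta^{3/2},
\end{equation}
and every family of the form $F_s=v_sx_{[s]}^*+x_{[s]}v_s^*$ satisfies
\begin{equation}\label{eq:Q}
|\langle\cQ F,F\rangle|\le2(\kappa\beta b+\eta\delta)\sum_s\norm{v_s}^2 .
\end{equation}
\end{proposition}

The terms with $\kappa\beta$ come from shifted copies of the object, and we cannot afford to lose a constant factor in them. We therefore treat the shifts of large weight separately. All other terms are controlled by the following known inequality, which the appendix derives in the form we need.

\begin{lemma}\label{lem:chaos}
Let $\xi_\alpha$ be at most $d$ independent uniform phases. Let $A_\alpha$ and $A_{\alpha\alpha'}$ be fixed matrices with at most $d^2$ rows and columns. Let $\sigma_1$ be the larger of the norms of the block row and the block column formed by the $A_\alpha$. Let $\sigma_2$ be the largest norm of the four block matrices obtained from $(A_{\alpha\alpha'})$ by attaching each of $\alpha,\alpha'$ to either the row index or the column index. Each of the bounds
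\[
\Big\|\sum_\alpha\xi_\alpha A_\alpha\Big\|\le C\sigma_1\sqrt{\log d},\qquad
\Big\|\sum_{\alpha,\alpha'}\xi_\alpha\xi_{\alpha'}A_{\alpha\alpha'}\Big\|\le C\sigma_2\log d
\]
holds with probability at least $1-d^{-10}$, with an absolute constant $C$. If all $A_{\alpha\alpha}$ vanish, the second bound also holds with $\xi_\alpha\overline{\xi_{\alpha'}}$ in place of $\xi_\alpha\xi_{\alpha'}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
In this proof $C$ is absolute. We apply Lemma~\ref{lem:chaos} $O(d^4)$ times and assume that all resulting bounds hold. Put $\tau_t^2=\delta^{-1}\sum_{|r|<\delta}|q_r(t)|^2$, so that $\sum_t\tau_t^2\le2/p$. For a threshold $\tau\in(0,1)$, to be chosen below, let $H=\{t:\tau_t>\tau\}$. Then
\begin{equation}\label{eq:H}
0\notin H,\qquad|H|\le\frac2{p\tau^2},\qquad\sum_{t\in H}\tau_t\le\frac2{p\tau}.
\end{equation}

\emph{Step 1: decomposition.} Write $R_J=R_J'+R_J''$, where $R_J'$ contains the shifts $t\notin H$. Let $U_s=v_sx_{[s]}^*$. The operator $\cQ$ is self-adjoint and commutes with taking matrix adjoints, so
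\begin{equation}\label{eq:split}
\langle\cQ F,F\rangle=2\langle\cQ U,U\rangle+2\operatorname{Re}\langle\cQ U,U^*\rangle .
\end{equation}
The two terms are given by
\begin{align*}
\langle\cQ U,U\rangle&=\sum_{n,s,s'}\overline{v_s(n)}\,M_n(s,s')\,v_{s'}(n),\qquad
M_n(s,s')=\sum_{m=0}^{b-1}q_{n-m}(s'-s)\,x_{s+m}\overline{x_{s'+m}},\\
\langle\cQ U,U^*\rangle&=\sum_{n,m,s,s'}v_{s'}(n)\;q_{n-m}(s'-s)\,\overline{x_{s+n}}\,\overline{x_{s'+m}}\;v_s(m).
\end{align*}
Split the matrix of the last bilinear form as $M'+M''$, where $M'$ contains the entries with $s'-s\notin H$.

\emph{Step 2: the matrices $R_J'$, $M_n$ and $M'$.} Up to complex conjugation, these are second order sums as in Lemma~\ref{lem:chaos}. Their coefficients are $a_\alpha a_{\alpha'}q_{n-m}(t)$, placed as follows.
\[
\begin{array}{c|c|c|c|c}
&\text{row}&\text{column}&(\alpha,\alpha')&\text{shift}\\\hline
R_J'&n&m&(n+t,\ m+t)&t\notin H\\
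M_n&s&s'&(s+m,\ s'+m)&t=s'-s\\
M'&(s',n)&(s,m)&(s+n,\ s'+m)&t=s'-s\notin H
\end{array}
\]
The first two have no terms with $\alpha=\alpha'$, since $q_0=0$ and $q_r(0)=0$. We bound the four block matrices in turn.

Attach both $\alpha$ and $\alpha'$ to the columns. In all three cases each column then has at most one nonzero entry, and each pair $(r,t)=(n-m,t)$ occurs at most once in a row. The norm is at most $\mu\sqrt{2\delta/p}$. The transposed argument applies when both are attached to the rows.

Attach $\alpha$ to the rows and $\alpha'$ to the columns. For $R_J'$ the result is block diagonal in $t$, and for $M'$ it is block diagonal in $(s,s')$. Each block has Frobenius norm at most $\mu\tau\delta$. For $M_n$ it is block diagonal in $m$. Each block is a convolution with $q_{n-m}$ between two diagonal matrices of amplitudes, and has norm at most $\mu/p$.

Attach $\alpha'$ to the rows and $\alpha$ to the columns. For $R_J'$ the result is block diagonal in $n+\alpha'=m+\alpha$, and for $M_n$ it is block diagonal in $s+\alpha'=s'+\alpha$. Within a block, $(r,t)$ determines $2n$, respectively $2s$, modulo $d$. Each pair thus occurs at most twice, and the Frobenius norm of a block is at most $2\mu\sqrt{\delta/p}$. For $M'$ the result is block diagonal in $(n,m)$. Each block is a convolution with $q_{n-m}\mathbf 1_{H^c}$ between two diagonal matrices of amplitudes. Its norm is at most $\mu(1/p+\sqrt{|H|/p})\le3\mu/(p\tau)$.

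Lemma~\ref{lem:chaos} now gives
\begin{equation}\label{eq:light}
\norm{R_J'},\ \norm{M_n},\ \norm{M'}\le\theta_1:=C\mu\Big(\tau\delta+\sqrt{\delta/p}+\frac1{p\tau}\Big)\log d .
\end{equation}

\emph{Step 3: almost orthogonality.} Let $b\le\ell<\delta$ and $D_s=\diag(\xi_{s+n})_{0\le n<\ell}$. For $s\ne s'$ the diagonal entries of $D_s^*D_{s'}$ are independent uniform phases. To see this, consider the edges $\{s+n,s'+n\}$, $0\le n<\ell$. A cycle among them would place a coset of a nontrivial subgroup of $\ZZ_d$ inside an interval of length $\ell<d/2$, which is impossible. So the edges form a forest, and independence follows by removing leaves.

Let $s_t$, $t\in H$, be distinct. Let $K_t$ be deterministic $\ell\times\ell$ matrices such that
\begin{equation}\label{eq:K}
\norm{K_t}\le\kappa\beta\ell,\qquad\text{all rows and columns of $K_t$ have norm at most }\mu\tau_t\sqrt\delta .
\end{equation}
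Put $|K|=(K^*K)^{1/2}$, $A_t=D_{s_t}|K_t|D_{s_t}^*$ and $S=\sum_{t\in H}A_t$. For $t\ne t'$ we have $\norm{A_tA_{t'}}=\norm{K_tD_{s_t}^*D_{s_{t'}}K_{t'}^*}$. The last matrix is a sum of $\ell$ rank-one matrices of norm at most $\mu^2\tau_t\tau_{t'}\delta$, multiplied by independent phases. By Lemma~\ref{lem:chaos},
\[
\norm{A_tA_{t'}}\le C\mu^2\tau_t\tau_{t'}\delta^{3/2}\sqrt{\log d}.
\]
Since $\sum_tA_t^2\preceq\kappa\beta\ell S$, expanding $S^2$ and using \eqref{eq:H} gives $\norm S^2\le\kappa\beta\ell\norm S+\theta_2^2$, and hence
\begin{equation}\label{eq:S}
\norm S\le\kappa\beta\ell+\theta_2,\qquad\text{where }\ \theta_2:=\frac{C\mu}{p\tau}\,\delta^{3/4}\log^{1/4}d .
\end{equation}

\emph{Step 4: the matrices $R_J''$ and $M''$.} If $J$ starts at $s$ and has length $\ell$, then
\[
R_J''=\sum_{t\in H}D_{s+t}K_tD_{s+t}^*,\qquad K_t(n,m)=a_{s+t+n}\,q_{n-m}(t)\,a_{s+t+m}.
\]
These $K_t$ are Hermitian and satisfy \eqref{eq:K}, because flatness gives $\norm{K_t}_F\le\kappa\beta\ell$. Therefore $-S\preceq R_J''\preceq S$, and $\norm{R_J''}\le\kappa\beta\ell+\theta_2$. Moreover, $K_tD_{s+t}^*x_J$ is a sum of the columns of $K_t$ with weights $a_{s+m}$ and independent phases. Lemma~\ref{lem:chaos} bounds its norm by $C\mu^{3/2}\tau_t\delta\sqrt{\log d}$, so
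\[
\norm{R_J''x_J}\le\theta_3\sqrt\delta,\qquad\theta_3:=\frac{C\mu^{3/2}}{p\tau}\sqrt{\delta\log d}.
\]

Now take $\ell=b$ and $K_{s,t}(n,m)=a_{s+n}q_{n-m}(t)a_{s+t+m}$. These matrices and their transposes also satisfy \eqref{eq:K}. The bilinear form of $M''$ is
\[
\sum_s\sum_{t\in H}(D_s^*v_{s+t})^TK_{s,t}\,(D_{s+t}^*v_s).
\]
The singular value decomposition of $K$ gives $|f^TKg|\le\frac12\big(f^*|K^T|f+g^*|K|g\big)$. The modulus of the form is thus at most
\[
\frac12\sum_sv_s^*\Big(\sum_{t\in H}D_{s-t}|K_{s-t,t}^T|D_{s-t}^*+\sum_{t\in H}D_{s+t}|K_{s,t}|D_{s+t}^*\Big)v_s
\le(\kappa\beta b+\theta_2)\sum_s\norm{v_s}^2,
\]
where we applied \eqref{eq:S} to both inner sums.

\emph{Step 5: the threshold.} Take $\tau=\eta/(C_1\kappa\mu\log d)$ with a large absolute constant $C_1$. The assumption on $\delta$ makes each of $\theta_1,\theta_2,\theta_3$ at most $\eta\delta/(4\kappa)$. The strongest requirement comes from $\theta_2$, which is of order $\mu^2\delta^{3/4}\log^{5/4}d$. Together with $\norm{x_J}\le\sqrt{\kappa\delta}$, the estimates \eqref{eq:split}, \eqref{eq:light} and Step 4 give \eqref{eq:R} and \eqref{eq:Q}.
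\end{proof}

\subsection{Convergence and proof of Theorem~\ref{thm:main}}

From here on the argument is deterministic, and $C$ depends only on $p,\kappa,\gamma$. We assume \eqref{eq:R} and \eqref{eq:Q} with some $\eta\le\gamma/80$, which will be fixed below. By \textbf{(B3)} we may also assume that $\delta$ is large, that $b\ge\delta/5$ and that $\mu\le\eta\delta$. Write $\mathbf x_j=x_{J_j}$. We first show that $\cM$ is bounded below on the tangent space at the solution.

\begin{lemma}\label{lem:coercive}
There is a $c_0\in(0,1]$, depending only on $p,\kappa,\gamma$, such that $\norm{\cM G}\ge c_0\norm G_F$ for every family of the form $G_j=u_j\mathbf x_j^*+\mathbf x_ju_j^*$.
\end{lemma}

\begin{proof}
For $s\in B_j$ let $F_s$ be the submatrix of $G_j$ on $\{s,\dots,s+b-1\}$. Let $E_s$ be the Hermitian $b\times b$ matrix with $E_s(n+r,n)=\Lambda^r(G)_{s+n}$. These two matrices differ only in entries belonging to $B_{j+1}\times B_{j+1}$, where $E_s$ uses $G_{j+1}$. Hence
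\begin{equation}\label{eq:EF}
\norm{E-F}_F^2\le2b\norm{\cM G}^2 .
\end{equation}
By \eqref{eq:tangent} we can write $F_s=v_sx_{[s]}^*+x_{[s]}v_s^*$ with $2b\sum_s\norm{v_s}^2\le\norm F_F^2$. Define a seminorm by $\norm F_W^2=\langle(I+\cQ)F,F\rangle$. By \eqref{eq:Q} and \textbf{(B1)},
\[
\norm F_W^2\ge(\gamma-\eta\delta/b)\norm F_F^2\ge\tfrac\gamma2\norm F_F^2 .
\]
The main diagonals satisfy $\norm{\diag F}_F^2\le4\mu\sum_s\norm{v_s}^2\le\frac\gamma8\norm F_F^2$. Each sequence $s\mapsto E_s(n+r,n)$ is a shift of $\Lambda^r(G)$, so \eqref{eq:kernel} gives
\[
\norm E_W^2\le\norm{\diag E}_F^2+\frac{2b}p\norm{\cM G}^2 .
\]
Combining these bounds with \eqref{eq:EF}, we obtain
\[
\sqrt{\gamma/2}\,\norm F_F\le\norm E_W+p^{-1/2}\norm{E-F}_F\le\sqrt{\gamma/8}\,\norm F_F+C\sqrt b\,\norm{\cM G}.
\]
Thus $\norm F_F$ and $\norm E_F$ are at most $C\sqrt b\norm{\cM G}$. Every entry of $\Lambda^r(G)$ occurs $b-r$ times in $E$, so $\sum_{0\le r\le b/2}\norm{\Lambda^r(G)}^2\le C\norm{\cM G}^2$.

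Let $G_j'$ be the part of $G_j$ within distance $b/2$ of the main diagonal. Its entries agree with those of the $\Lambda^r(G)$, or their conjugates, up to the disagreement on $B_{j+1}$. Hence $\norm{G'}_F\le C\norm{\cM G}$.

It remains to show that $\norm{G_j}_F\le C\norm{G_j'}_F$. Cut $J_j$ into at most $40$ consecutive intervals $I_k$ with lengths between $\delta/40$ and $b/4$. On $I_k\cup I_{k+1}$ the matrices $G_j$ and $G_j'$ coincide. By \eqref{eq:tangent} and flatness there are real numbers $\lambda_k$ with
\[
\norm{(u_j-i\lambda_k\mathbf x_j)_{I_k\cup I_{k+1}}}\le C\delta^{-1/2}\norm{G_j'}_F .
\]
Comparing two of these bounds on $I_{k+1}$ gives $|\lambda_k-\lambda_{k+1}|\le C\delta^{-1}\norm{G_j'}_F$. Therefore $\norm{u_j-i\lambda_1\mathbf x_j}\le C\delta^{-1/2}\norm{G_j'}_F$, and so $\norm{G_j}_F\le2\norm{u_j-i\lambda_1\mathbf x_j}\norm{\mathbf x_j}\le C\norm{G_j'}_F$.
\end{proof}

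\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\varrho=c_0^2/80$.

\emph{Initialization.} By \eqref{eq:kernel},
\[
\tilde X_j=\mathbf x_j\mathbf x_j^*-\diag(|\mathbf x_j|^2)+R_{J_j}+Z_j,\qquad\sum_j\norm{Z_j}_F^2\le4\Delta^2/p^2,
\]
where $Z_j$ collects the errors in the data. Call $j$ \emph{good} if $\norm{Z_j}_F\le\eta\delta$, and \emph{bad} otherwise.

Let $j$ be good, and let $\Pi$ project onto $\mathbf x_j^\perp$. The matrix $\mathbf x_j\mathbf x_j^*+\Pi R_{J_j}\Pi$ has the eigenvector $\mathbf x_j$ with eigenvalue $\norm{\mathbf x_j}^2\ge|J_j|\ge2\delta/5$. By \eqref{eq:R}, its other eigenvalues have modulus at most $(1-\gamma/2)\norm{\mathbf x_j}^2$. Its distance from $\tilde X_j$ in operator norm is at most
\[
3\norm{R_{J_j}\mathbf x_j}/\norm{\mathbf x_j}+\mu+\eta\delta\le7\eta\delta .
\]
For small $\eta$, the Weyl and Davis--Kahan inequalities give $\dist(g_j^0,\mathbf x_j)\le C\eta\sqrt\delta$, with $C$ independent of $\eta$. We now fix $\eta=\eta(p,\kappa,\gamma)$ so small that this distance is at most $\frac\varrho2\norm{g_j^0}$, and that all other eigenvalues of $\tilde X_j$ have modulus at most $1-\gamma/4$ times the largest one. Let $g_j^\star$ be the unimodular multiple of $\mathbf x_j$ nearest to $g_j^0$. Then $\langle g_j^\star,g_j^0\rangle$ is real, and
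\begin{equation}\label{eq:init}
\norm{g_j^\star-g_j^0}\le\varrho\norm{g_j^0}.
\end{equation}

If $j$ is bad, then $\delta\le C\norm{Z_j}_F$. At all times we have $\norm{g_j}^2\le4\norm{g_j^0}^2\le4\norm{\tilde X_j}\le C\norm{Z_j}_F$, and also $\norm{\mathbf x_j}^2\le C\norm{Z_j}_F$. Hence, throughout the iteration,
\begin{equation}\label{eq:bad}
\sum_{j\text{ bad}}\norm{g_jg_j^*-\mathbf x_j\mathbf x_j^*}_F^2\le C\Delta^2 .
\end{equation}

\emph{Contraction.} For good $j$ put $u_j=g_j^0/\norm{g_j^0}$ and $h_j=\norm{g_j^0}(g_j-g_j^\star)$. Since $\Gamma_j$ is Hermitian, Step 3 keeps $\langle h_j,u_j\rangle$ real. On the real space of families $h$ with this property, define $(\Phi h)_j=h_ju_j^*+u_jh_j^*$ for good $j$ and $(\Phi h)_j=0$ for bad $j$. Then
\[
\sqrt2\norm h\le\norm{\Phi h}_F\le2\norm h,\qquad(\Phi^*\Gamma)_j=2\Gamma_ju_j .
\]
By \eqref{eq:init}, replacing $u_j$ with $g_j^\star/\norm{g_j^0}$ changes $\Phi h$ by at most $2\varrho\norm h$. The result is a family to which Lemma~\ref{lem:coercive} applies, so
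\[
\norm{\cM\Phi h}\ge\big(c_0(\sqrt2-2\varrho)-2\sqrt5\varrho\big)\norm h\ge c_0\norm h .
\]
The spectrum of $\Phi^*\cM^*\cM\Phi$ therefore lies in $[c_0^2,20]$.

The iterates satisfy $\norm{g_j-g_j^\star}\le2\varrho\norm{g_j^0}$ for good $j$. Expanding $g_jg_j^*$ around $g_j^\star$ and using \eqref{eq:init} and \eqref{eq:bad}, we find
\begin{equation}\label{eq:expand}
(g_jg_j^*-\mathbf x_j\mathbf x_j^*)_j=\Phi h+V,\qquad\norm V_F\le4\varrho\norm h+C\Delta .
\end{equation}
Before the projection, Step 3 replaces $h$ by $h-\frac1{20}\Phi^*\Gamma$. Here $\Gamma$ is within $\sqrt5\Delta$ of $\cM^*\cM(\Phi h+V)$. The projection does not increase the distance to $g_j^\star$, by \eqref{eq:init}. The new family $h^+$ thus satisfies
\[
\norm{h^+}\le\Big(1-\frac{c_0^2}{20}\Big)\norm h+\frac12\norm V_F+\Delta\le\Big(1-\frac{c_0^2}{40}\Big)\norm h+C\Delta .
\]
Initially $\norm h^2\le C\sum_j\norm{\mathbf x_j}^4\le C\norm{X_0}_F^2$. Let $\epsilon_j=\norm{g_jg_j^*-\mathbf x_j\mathbf x_j^*}_F$ after $T$ steps. Summing the recursion and using \eqref{eq:expand} gives
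\begin{equation}\label{eq:blocks}
\epsilon_*:=\Big(\sum_j\epsilon_j^2\Big)^{1/2}\le C\big(\Delta+e^{-cT}\norm{X_0}_F\big).
\end{equation}

\emph{Synchronization.} For every $j$ choose $\phi_j$ with $\langle g_j,e^{i\phi_j}\mathbf x_j\rangle\ge0$, and put $\rho_j=\norm{g_j-e^{i\phi_j}\mathbf x_j}$. Apply \eqref{eq:tangent} to the difference and the sum of these two vectors. This gives $\rho_j\norm{g_j+e^{i\phi_j}\mathbf x_j}\le\sqrt2\epsilon_j$, whence
\begin{equation}\label{eq:rho}
\rho_j\le C\delta^{-1/2}\epsilon_j,\qquad\rho_j^2\le\sqrt2\,\epsilon_j .
\end{equation}
The choice $\alpha=\phi_j-\phi_{j+1}$ shows that the minimum in Step 4 is at most $\rho_j+\rho_{j+1}$. Let $\vartheta_j\in(-\pi,\pi]$ be congruent to $\alpha_j+\phi_{j+1}-\phi_j$. Then $|e^{i\vartheta_j}-1|\,\norm{x_{B_{j+1}}}\le2(\rho_j+\rho_{j+1})$, so $\sum_j\vartheta_j^2\le C\epsilon_*^2/\delta^2$. Since $\Theta$ is congruent to $\sum_j\vartheta_j$, we have $\Theta^2\le N\sum_j\vartheta_j^2$.

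The phases $\chi_j=e^{i(\psi_j+\phi_j)}$ satisfy $\chi_{j+1}/\chi_j=e^{i(\vartheta_j-\Theta/N)}$ for all $j\in\ZZ_N$. Consequently,
\begin{equation}\label{eq:chi}
\norm{(\tilde x-\chi_jx)_{B_j}}\le\rho_j,\qquad\sum_j|\chi_{j+1}-\chi_j|^2\le C\epsilon_*^2/\delta^2 .
\end{equation}
On $B_j\times B_k$, the Frobenius norm of $\tilde x\tilde x^*-xx^*$ is at most
\[
C\sqrt\delta\,(\rho_j+\rho_k)+\rho_j\rho_k+C\delta|\chi_j-\chi_k| .
\]
The band meets only pairs $j,k$ at cyclic distance at most $6$. Summing squares and using \eqref{eq:rho} and \eqref{eq:chi} bounds the left side of \eqref{eq:main1} by $C\epsilon_*$. Likewise,
\[
\dist(\tilde x,x)\le\Big(\sum_j\rho_j^2\Big)^{1/2}+\norm x\sum_j|\chi_{j+1}-\chi_j|\le C\norm x\sqrt d\,\delta^{-3/2}\epsilon_* .
\]
Flatness gives $\norm{X_0}_F\le C\sqrt{d\delta}$. Now \eqref{eq:blocks} yields both \eqref{eq:main1} and \eqref{eq:main2}.

\emph{Cost.} An iteration consists of $O(\delta)$ fast Fourier transforms and $O(N\delta^2)=O(d\delta)$ further operations. Steps 1, 4 and 5 cost $O(d\delta)$. From Step 2 we used only \eqref{eq:init} for good $j$, and $\norm{g_j^0}^2\le\norm{\tilde X_j}$ for all $j$. Let $u$ be the unit vector obtained by $C\log d$ power iterations from a uniformly random start, and put $g_j^0=|u^*\tilde X_ju|^{1/2}u$, or $g_j^0=0$ if $\tilde X_j=0$. The second property then always holds. With probability at least $1-d^{-2}$, every start has an inner product of modulus at least $d^{-2}$ with the leading unit eigenvector. The eigenvalue gap on good blocks then gives \eqref{eq:init}. This version of Step 2 costs $O(d\delta\log d)$.
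\end{proof}

\subsection{Singular values and proof of Corollary~\ref{cor:window}}

Fix $1\le r<\delta$, and put $m=\delta-r$, $c_n=\overline{w_n}w_{n+r}$ and $\zeta=\omega^k$. Then
\[
(1-\zeta)z_r(k)=(c_0-c_{m-1}\zeta^m)+\sum_{n=1}^{m-1}(c_n-c_{n-1})\zeta^n .
\]
The mean square of the last sum over $k$ is $\sum_n|c_n-c_{n-1}|^2\le w_*^4/240$. Its modulus therefore exceeds $w_*^2/4$ for at most $d/15$ values of $k$.

As $k$ varies, $\zeta^m$ is equidistributed over the $M$-th roots of unity, where $M=d/\gcd(m,d)\ge3$. The inequality $|c_0-c_{m-1}\zeta^m|<w_*^2/2$ confines $\zeta^m$ to an open disc of radius $1/2$, and so to an open arc of length at most $\pi/3$. This arc contains at most $\lceil M/6\rceil\le M/3$ of the roots.

For the remaining values of $k$ we have $|z_r(k)|\ge w_*^2/8$, and there are at least $d-d/15-d/3=3d/5$ of them. By \eqref{eq:beta}, $\beta\le2/3$. Theorem~\ref{thm:main} and \eqref{eq:noise} finish the proof. \qed

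\subsection{Ambiguous objects and proof of Proposition~\ref{prop:limits}}

(i) For a real symmetric window and even $d$, the terms of $z_r(d/2)$ cancel in pairs whenever $\delta-r$ is even, as observed in \cite{FKMS}. For even $\delta$ take the objects of period two with entries $(1,2)$ and $(2,1)$. For odd $\delta$ take $(1,i)$ and $(1,-i)$. In both cases the diagonals $L^r$ agree if $\delta-r$ is odd, and they differ by a multiple of $(-1)^n$ otherwise. So the measurements agree.

For the second claim we use a Huffman sequence \cite{Huffman}. Let $s=\delta-1$ and
\[
\sum_nw_nt^n=(t-\tfrac12)\,\frac{t^s-2^s}{t-2}.
\]
All $\delta$ coefficients are nonzero. On the unit circle the squared modulus of this polynomial is $|t^s-2^s|^2/4$, so $z_r(0)=0$ for $0<r<s$. The objects $x_n=\lambda^n$ with $\lambda^s=\lambda^d=1$ have constant diagonals $L^r=\lambda^r$. They all have the same measurements.

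(ii) The object and its shift by $d/2$ have the same data and the same distribution. Almost surely they are not multiples of each other, so a method recovers at most one of them.

(iii) Let $M$ be a large integer and $0<\vartheta<1/2$. Put $\varphi_n=\max\{0,1-|n|/M\}$ and $u_n=\exp(i(-1)^n\varphi_n)$. The difference between the $r$-th diagonals of $u$ and $\overline u$ is
\[
V^r_n=2i(-1)^n\sin\big((-1)^r\varphi_{n+r}-\varphi_n\big).
\]
We have $\sum_n|V^r_n+V^r_{n+1}|^2\le32/M$. For large $d$, the multiplier $|1+\omega^k|$ is bounded below on $\Omega_r$ by a positive constant depending on $p$. Thus $\sum_{r\ge1}\norm{P_rV^r}^2\le C_p\delta/M$. On the other hand, the odd $r$ alone give $\sum_{r\ge1}\norm{V^r}^2\ge c'\delta M$ with an absolute $c'>0$.

Suppose that $|x_n-u_n|\le\vartheta$ for $|n|<M+\delta$, and put $x_n'=x_n\overline{u_n}^{\,2}$. The diagonals of $x$ and $x'$ differ by $V^r$ multiplied entrywise by unimodular numbers within $2\vartheta$ of $1$. Their noiseless data therefore differ by at most
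\[
(C_p/M+2\vartheta)\,\norm{T_\delta(xx^*)-T_\delta(x'x'^*)}_F .
\]
Fix $M$ and $\vartheta$ so that the first factor is below $1/A$. Evaluating $\tilde X$ at the noiseless data of $x$ shows that the asserted bound cannot hold for both $x$ and $x'$.

Choose $\lfloor d/(2M+2\delta)\rfloor$ disjoint translates of the interval $|n|<M+\delta$. Mark a translate if $x$ is entrywise within $\vartheta$ of the translated $u$, or of the translated $\overline u$, on it. The two cases are disjoint. The marks are independent, and each has probability at least $(\vartheta/\pi)^{2M+2\delta}$. This is at least $d^{-1/2}$ if $c$ is small and $d$ is large, so a mark exists with probability $1-o(1)$. Exchanging $x$ and $x'$ on the first marked interval is a measure-preserving involution of this event. The bound holds for at most one object in each pair. \qed

\section{Conclusion and future work}

For exact data and nonvanishing objects, subspace completion needs no assumption on the zeros produced by the window. For objects with random phases it is stable under the loss of a constant fraction of every diagonal, and one half is the threshold for arbitrary patterns.

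The stability theorem is asymptotic. Its constants are not optimized, and it does not cover very short windows such as $\delta=8$. It also leaves a gap between the necessary length $\log d$ and the sufficient length $\log^5d$ for unimodular objects. Further open problems are to replace $\kappa\beta<1$ by $\beta<1$ for objects of uneven energy, and to treat objects with correlated phases.

\appendix
\section{Proof of Lemma~\ref{lem:chaos}}

We follow the iteration argument of \cite{HP,BLNH}. Let $m\ge2$. The noncommutative Khintchine inequality \cite[Section 9.8]{Pisier} concerns a sum of matrices $A_\alpha$ with independent random signs. It bounds the $L^m$ norm of the Schatten $m$-norm of this sum by $C\sqrt m$ times the larger of the Schatten $m$-norms of the block row and the block column. The same holds for uniform phases, whose law is unchanged by random signs.

Take $m=\lceil10\log d\rceil$. For matrices of size at most $d^4$, the Schatten $m$-norm and the operator norm agree up to an absolute factor. Hence
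\begin{equation}\label{eq:nck}
\Big(\mathbb E\Big\|\sum_\alpha\xi_\alpha A_\alpha\Big\|^m\Big)^{1/m}\le C\sqrt m\,\sigma_1 .
\end{equation}
Let $\xi'$ be an independent copy of $\xi$. Apply \eqref{eq:nck} in $\xi'$, and then in $\xi$ to the resulting block row and block column. This bounds the $L^m$ norm of $\sum_{\alpha,\alpha'}\xi_\alpha\xi'_{\alpha'}A_{\alpha\alpha'}$ by $Cm\sigma_2$.

The diagonal sums $\sum_\alpha\xi_\alpha\xi_\alpha'A_{\alpha\alpha}$ and $\sum_\alpha\xi_\alpha^2A_{\alpha\alpha}$ are first order sums of independent uniform phases. Their block rows and columns are submatrices of the matrices defining $\sigma_2$, so their $L^m$ norms are at most $C\sqrt m\sigma_2$.

By the decoupling inequality \cite[Theorem 3.1.1]{dlPG}, the $L^m$ norm of $\sum_{\alpha\ne\alpha'}\xi_\alpha\xi_{\alpha'}A_{\alpha\alpha'}$ is at most an absolute constant times that of $\sum_{\alpha\ne\alpha'}\xi_\alpha\xi'_{\alpha'}A_{\alpha\alpha'}$. The same is true with the second factor conjugated, and $\overline{\xi'}$ has the law of $\xi'$. Both second order sums in the lemma therefore have $L^m$ norm at most $Cm\sigma_2$. Markov's inequality gives the stated bounds with failure probability at most $e^{-m}\le d^{-10}$. \qed

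\end{document}
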